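# Output regulation MPC with memory: replacing detectability by the absence of dead ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control (MPC) for nonlinear output regulation with a known model, measured state and compact constraints. The guarantees of Köhler, Müller and Allgöwer [1] rest on a detectable stage cost. To obtain one, they need a known feedforward input, a minimum phase plant, or periodic signals and nonresonance. We replace detectability by a strictly weaker condition, the absence of dead ends: the target set can be approached from every state at which the cost can be kept small for a long time. Under this condition and local exponential stabilizability, a multi-step MPC that stores its past optimal values satisfies the constraints and drives the error to zero. Its horizon is fixed and sufficiently long, and it does not use a solution of the regulator equations. For detectable costs it is exponentially stabilizing. Under a two-sided detectability condition that admits unstable zero dynamics, the error exceeds $\varepsilon$ at most $O(\varepsilon^{-q})$ times, where $q>0$ bounds the dimension of the regulator manifold. For controllers that see the exosystem only through a finite preview, we show that this exponent is optimal for integer $q$ and that the condition on dead ends cannot be omitted.

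## I. Introduction

*Motivation.* In output regulation, a plant has to track references and reject disturbances produced by an exosystem. Classical designs start from a solution of the regulator equations [2], which is hard to compute for nonlinear systems. Köhler, Müller and Allgöwer [1] showed that MPC can avoid this computation in two cases. The first is a minimum phase plant. The second is a periodic signal acting on a detectable, nonresonant plant. Neither case covers a plant with an unstable zero and an aperiodic signal, and the second also excludes redundant inputs. These restrictions come from the cost detectability assumption in [1, Thm. 1], which we weaken here.

*Related work.* Cost detectability was introduced by Grimm et al. [3]. The horizon bounds of [1], [3] were sharpened by Köhler, Zeilinger and Grüne [4], who keep this assumption. For non-minimum-phase plants, standard MPC with any fixed horizon can be destabilizing when the input weight is small, compare [5] and [1, Sec. VI-A]. Schemes with artificial references handle constant and periodic signals by computing a steady state or periodic orbit online, see the survey [6]. Among recent results, internal model based MPC [7] treats linear signal generators. The data-driven regulator of Liu, Wang and Xie [8] treats linear plants, and eliminates the feedforward input under periodicity and nonresonance. Both address uncertainty, which we do not. We know of no fixed-horizon MPC result giving exact constrained regulation for nonlinear non-minimum-phase plants and nonlinear aperiodic exosystems without a known feedforward input.

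Our scheme borrows several ideas. Storing computed optimal values comes from real-time search and real-time dynamic programming [9], [10], as does the term "dead end". Extending stored values to nearby states by Lipschitz cones is used in [11], [12], where covering arguments give sample complexity and episodic regret bounds. Increasing stage weights appear in [13], and control horizons longer than one in [14]. The new step is to amplify the stored values by a factor larger than one. This yields pointwise convergence along a single trajectory, which a sublinear regret bound does not imply.

*Contribution.* All results assume a known model, a measured state and compact constraints.

- Theorem 1 gives recursive feasibility and convergence of the stage cost to zero, assuming local exponential stabilizability and no dead ends. Corollary 1 applies it to locally incrementally stabilizable plants whose regulator equations have a strictly feasible Lipschitz solution.
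- Theorem 2 assumes two-sided detectability and gives convergence of the state, with a bound governed by the dimension of the target set. Under the detectability condition of [1], it gives exponential stability and a performance bound of the same order as in [1].
- Proposition 4 and Theorem 3 show that, for controllers with finite preview, dead ends can prevent regulation and the exponent in Theorem 2 is optimal.
- Corollaries 3–4 show that, for strictly feasible problems, dead ends are absent for a fixed periodic signal and for stabilizable linear plants with convex constraints. Neither detectability nor nonresonance is needed there.

The price is a growing memory and a control horizon longer than one. Without detectability we prove convergence, but not Lyapunov stability.

*Outline.* Section II contains the scheme and the main result. Section III treats two-sided detectability, and Section IV the lower bounds. Section V considers periodic signals and linear plants. Section VI concludes.

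*Notation.* We write $\|x\|_K$ for the Euclidean distance from $x$ to a set $K$, and $\#$ for cardinality. The packing number $P(K,r)$ is the largest number of points in $K$ with pairwise distances greater than $r$. A bounded set $K$ has *dimension at most* $q$ if $P(K,r)\le c\,r^{-q}$ for some $c$ and all $r\in(0,1]$. Along a trajectory we abbreviate $\ell_k=\ell(x_k,u_k)$ and $\sigma_k=\sigma(x_k)$.

## II. Constrained output regulation without detectability

Section II-A states the problem and the result we improve. Section II-B introduces the scheme, which is analysed in Section II-C and discussed in Section II-D.

### A. Output regulation – setup and known results

Consider a plant, an exosystem and a regulation error,
$$
x^p_{t+1}=f^p(x^p_t,u_t,w_t),\qquad w_{t+1}=s(w_t),\qquad y_t=h(x^p_t,u_t,w_t). \tag{1}
$$
The set $\mathbb W\subset\mathbb R^{n_w}$ is compact and $s:\mathbb W\to\mathbb W$ is continuous. The maps $f^p,h$ are continuous on $\mathbb R^{n_p}\times\mathbb R^{n_u}\times\mathbb W$. The goal is $y_t\to0$ subject to $(x^p_t,u_t)\in\mathcal Z^p$, where $\mathcal Z^p$ is compact. We assume that $h$ is Lipschitz in $(x^p,u)\in\mathcal Z^p$, uniformly in $w$.

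Let $x=(x^p,w)\in\mathbb X=\mathbb R^{n_p}\times\mathbb W\subset\mathbb R^n$, with dynamics $f(x,u)=(f^p(x^p,u,w),s(w))$. Let $\mathcal Z$ be the compact set of pairs $(x,u)$ with $(x^p,u)\in\mathcal Z^p$, and let $\mathbb X_{\mathcal Z}$ be its projection onto $\mathbb X$. A trajectory of length $M\le\infty$ is *admissible* if $(x_k,u_k)\in\mathcal Z$ for $0\le k<M$.

**Assumption 1.** (Regulator equations) There are a Lipschitz map $\pi_x$ and a continuous map $\pi_u$ such that, for all $w\in\mathbb W$, we have $(\pi_x(w),\pi_u(w))\in\operatorname{int}\mathcal Z^p$ and
$$
\pi_x(s(w))=f^p(\pi_x(w),\pi_u(w),w),\qquad h(\pi_x(w),\pi_u(w),w)=0 .
$$

The graph $\mathcal A=\{(\pi_x(w),w):w\in\mathbb W\}$ is the *regulator manifold*. If $L_\pi$ is the Lipschitz constant of $\pi_x$, the triangle inequality gives
$$
\|x\|_{\mathcal A}\le\|x^p-\pi_x(w)\|\le(1+L_\pi)\|x\|_{\mathcal A}. \tag{2}
$$

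**Assumption 2.** (Local incremental stabilizability) There are $c_{\rm loc},\delta_{\rm loc}>0$ and $\rho\in(0,1)$ with the following property. Let $(\bar x^p_k,w_k,\bar u_k)$ be an infinite admissible trajectory and let $\|x^p_0-\bar x^p_0\|\le\delta_{\rm loc}$. Then some trajectory starting at $(x^p_0,w_0)$ satisfies
$$
\|(x^p_k,u_k)-(\bar x^p_k,\bar u_k)\|^2\le c_{\rm loc}\,\rho^k\|x^p_0-\bar x^p_0\|^2,\qquad k\ge0 .
$$

Assumption 2 is implied by [1, Ass. 2]. For output regulation we use the stage cost
$$
\ell(x,u)=\|h(x^p,u,w)\|^2+\|(x^p,u)\|_{\mathcal Z_r}^2 . \tag{3}
$$
Here $\mathcal Z_r\subseteq\mathcal Z^p$ is compact and, whenever Assumption 1 is used, contains all points $(\pi_x(w),\pi_u(w))$. The choice $\mathcal Z_r=\mathcal Z^p$ gives the pure output cost. Only Section V requires $\mathcal Z_r\subset\operatorname{int}\mathcal Z^p$, and there a sufficiently small tightening of $\mathcal Z^p$ will do.

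Theorems 1–2 hold more generally for any continuous $\ell\ge0$ and any nonempty compact target set $\mathcal A\subset\mathbb X$. The controller does not know $\mathcal A$. Define
$$
\sigma(x)=\|x\|_{\mathcal A}^2,\qquad \bar\sigma=\max_{\mathbb X_{\mathcal Z}}\sigma,\qquad \bar\ell=\max_{\mathcal Z}\ell .
$$
Let $V_M(x)$ be the minimum of $\sum_{k<M}\ell_k$ over admissible trajectories of length $M$ from $x$, with $\min\emptyset=\infty$.

Up to the equivalence (2), the hypotheses of [1, Thm. 1] are as follows. For a function $W$ and positive constants $\gamma_s,\gamma_o,\epsilon_o$,
$$
V_M(x)\le\gamma_s\sigma(x)\quad\text{for all } M \text{ and all } x \text{ near }\mathcal A, \tag{4a}
$$
$$
0\le W\le\gamma_o\sigma,\qquad W(f(x,u))-W(x)\le-\epsilon_o\sigma(x)+\ell(x,u)\quad\text{on }\mathcal Z. \tag{4b}
$$
The conclusion is that, for any $\overline Y$ and all large $N$, standard MPC exponentially stabilizes $\mathcal A$ on $\{V_N+W\le\overline Y\}$. Its closed-loop cost is at most $(1+O(1/N))(V_N+W)(x_0)$. We replace the detectability condition (4b).

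### B. Output regulation MPC with memory

The scheme has one parameter $N\in\mathbb N$. At the times $t=2Ni$, $i=0,1,\dots$, it measures $z_i=x_{2Ni}$ and solves
$$
v_i^2=\min\Big\{\sum_{k=0}^{N-1}\ell(x_{k|i},u_{k|i})+N\sum_{k=N}^{3N-1}\ell(x_{k|i},u_{k|i})+16\,F_i(x_{2N|i})^2\Big\} \tag{5}
$$
over all admissible trajectories of length $3N$ with $x_{0|i}=z_i$. Here $v_i\ge0$, $F_0=0$, and
$$
F_{i+1}(x)=\max\big\{F_i(x),\ v_i-\sqrt N\,\|x-z_i\|\big\}. \tag{6}
$$
The first $2N$ inputs of any minimizer are applied. We call these $2N$ time steps *block* $i$. By continuity and compactness, a minimizer exists whenever (5) is feasible.

The last $N$ predicted steps certify that the cost can be kept small from $z_{i+1}$. The function $F_i$ keeps $z_{i+1}$ away from states that proved expensive earlier. If $z_{i+1}=z_j$ for some $j<i$, then $v_i\ge4v_j$. We will show that the values $v_i$ stay bounded despite this amplification, and that they must therefore tend to zero.

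### C. Theoretical analysis

We first analyse (5) for general $\ell$ and $\mathcal A$, and then derive the required conditions from properties of the plant.

#### 1) Semidefinite costs without detectability

**Assumption 3.** (Local exponential stabilizability) There are $c_s,\delta_s>0$ and $\rho\in(0,1)$ such that every $x\in\mathbb X_\delta=\{x\in\mathbb X:\sigma(x)\le\delta_s\}$ starts an infinite admissible trajectory with $\sigma_k+\ell_k\le c_s\rho^k\sigma(x)$ for all $k\ge0$.

**Assumption 4.** (No dead ends) There are $\nu\in\mathbb N$ and $\delta_0>0$ such that, from every $x$ with $V_\nu(x)\le\delta_0$, an admissible trajectory of length at most $\nu$ leads to $\mathbb X_\delta$.

Detectability says that every cheap trajectory approaches $\mathcal A$. Assumption 4 only asks that, wherever a cheap trajectory exists, some trajectory approaches $\mathcal A$, at whatever cost. Corollary 2 below shows that (4) implies Assumptions 3–4.

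**Lemma 1.** *Let Assumptions 3–4 hold and let $\overline Y>0$. Define $\hat\sigma=\min\{\sigma,\delta_s\}$ and*
$$
N_0=\nu\Big\lceil\frac{\overline Y}{\delta_0}\Big\rceil,\qquad \gamma_0=\frac{\overline Y+\nu\bar\ell}{\delta_s}+\frac{c_s}{1-\rho},\qquad \mathbb S=\{V_{N_0}\le\overline Y\}\cup\{V_\nu\le\delta_0\}.
$$
*Every $x\in\mathbb S$ starts an infinite admissible trajectory with*
$$
\sum_{k\ge0}\ell_k\le\gamma_0\hat\sigma(x),\qquad \sigma_k+\ell_k\le c_s\rho^{k-N_0}\hat\sigma(x)\quad\text{for }k\ge N_0. \tag{7}
$$

*Proof.* For $x\in\mathbb X_\delta$, use Assumption 3. Otherwise $\hat\sigma(x)=\delta_s$.

If $V_{N_0}(x)\le\overline Y$, split a minimizer into $\lceil\overline Y/\delta_0\rceil$ pieces of length $\nu$. One piece costs at most $\delta_0$. Hence every $x\in\mathbb S$ reaches $\{V_\nu\le\delta_0\}$ within $N_0-\nu$ steps, at cost at most $\overline Y$.

By Assumption 4, we then reach $\mathbb X_\delta$ at some time $k_0\le N_0$, at additional cost at most $\nu\bar\ell$. Continuing with Assumption 3 gives $\sigma_k+\ell_k\le c_s\rho^{k-k_0}\delta_s$ for $k\ge k_0$. Both bounds follow. ∎

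**Theorem 1.** *Let Assumptions 3–4 hold. For any $\overline Y>0$ there is $N_{\overline Y}=O(1+\overline Y)$ such that the following holds for all $N\ge N_{\overline Y}$ and all $x_0\in\mathbb X_{\overline Y}=\{x:V_N(x)\le\overline Y\}$. Problem (5) is feasible for every $i$, the closed loop satisfies the constraints, and*
$$
\lim_{t\to\infty}\ell(x_t,u_t)=0 .
$$
*Moreover, let $\mathbb X_{\mathcal Z}$ have dimension at most $D>0$, as it always does for $D=n$. Then there is $C$, depending on $N$ but not on $x_0$, such that*
$$
\#\{t:\ell(x_t,u_t)>\varepsilon^2\}\le C\varepsilon^{-D}\qquad\text{for all }\varepsilon>0. \tag{8}
$$

*Proof.* We first bound the optimal values. We then show that states with large values are separated, and finally count them.

Put $\gamma=\gamma_0+1$. Choose $N_1$, independent of $\overline Y$, such that
$$
17c_sN\rho^{N/2}\le1-\rho\qquad\text{for all }N\ge N_1, \tag{9}
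$$
and let $N_{\overline Y}=\max\{2N_0,\ N_1,\ \gamma,\ \gamma\delta_s/\delta_0\}$.

**Part I.** We show by induction that
$$
z_i\in\mathbb S,\qquad F_i^2\le\gamma\sigma\ \text{ on }\mathbb X,\qquad v_i^2\le\gamma\hat\sigma(z_i). \tag{10}
$$
The first two claims hold for $i=0$, since $V_{N_0}\le V_N$ and $F_0=0$. Suppose they hold for $i$. The trajectory of Lemma 1 from $z_i$ is feasible for (5). Using (7), then $N\ge2N_0$, $\gamma\le N$ and (9), we obtain
$$
v_i^2\le\Big(\gamma_0+\frac{Nc_s\rho^{N-N_0}}{1-\rho}+16\gamma c_s\rho^{2N-N_0}\Big)\hat\sigma(z_i)\le\gamma\hat\sigma(z_i).
$$
This is the third claim for $i$.

The last $N\ge\nu$ steps of the minimizer start at $z_{i+1}$ and carry the weight $N$. Hence
$$
V_\nu(z_{i+1})\le v_i^2/N\le\gamma\delta_s/N\le\delta_0,
$$
so $z_{i+1}\in\mathbb S$. For every $x\in\mathbb X$,
$$
v_i\le\sqrt\gamma\,\|z_i\|_{\mathcal A}\le\sqrt\gamma\,\|x\|_{\mathcal A}+\sqrt N\,\|x-z_i\| .
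$$
By (6), this gives $0\le F_{i+1}\le\sqrt{\gamma\sigma}$ and completes the induction. Feasibility and constraint satisfaction follow, and $v_i\le\bar v=\sqrt{\gamma\delta_s}$ for all $i$.

**Part II.** The state $z_i$ is the optimal predicted state at step $2N$ of problem $i-1$. Thus $4F_{i-1}(z_i)\le v_{i-1}$, and (6) implies
$$
\sqrt N\,\|z_i-z_j\|\ge v_j-\tfrac14v_{i-1}\qquad\text{for }0\le j\le i-2. \tag{11}
$$
Set $v_{-1}=0$ and define
$$
I(\varepsilon)=\{i\ge0:\ v_i>\varepsilon,\ v_{i-1}\le2\varepsilon\}.
$$
If $j<i$ belong to $I(\varepsilon)$ and have the same parity, then (11) gives $\|z_i-z_j\|>\varepsilon/(2\sqrt N)$. For every bounded set $K$ we conclude that
$$
\#\{i\in I(\varepsilon):z_i\in K\}\le2P\big(K,\varepsilon/(2\sqrt N)\big). \tag{12}
$$

**Part III.** Let $n_v(\varepsilon)=\#\{i:v_i>\varepsilon\}$. An index counted here either lies in $I(\varepsilon)$ or directly follows an index with value above $2\varepsilon$. Therefore
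$$
n_v(\varepsilon)\le n_v(2\varepsilon)+\#I(\varepsilon). \tag{13}
$$
We have $n_v(\varepsilon)=0$ for $\varepsilon\ge\bar v$. Iterating (13) and using (12) with $K=\mathbb X_{\mathcal Z}$ gives
$$
n_v(\varepsilon)\le2\sum_{k\ge0:\ 2^k\varepsilon<\bar v}P\big(\mathbb X_{\mathcal Z},2^{k-1}\varepsilon/\sqrt N\big)\le c\sum_{k\ge0}(2^k\varepsilon)^{-D},
$$
with $c$ independent of $x_0$ and $\varepsilon$. In block $i$ we have $\ell(x_t,u_t)\le v_i^2$, so the left side of (8) is at most $2Nn_v(\varepsilon)$. This proves (8), and hence $\ell(x_t,u_t)\to0$. ∎

The set $\mathbb X_{\overline Y}$ contains the region $\{V_N+W\le\overline Y\}$ of [1]. It also contains a neighbourhood of $\mathcal A$ in $\mathbb X$, and every state whose infinite-horizon cost is at most $\overline Y$.

#### 2) Conditions on the plant

**Proposition 1.** *Let Assumptions 1–2 hold. Then Assumption 3 holds for the regulator manifold and the cost (3).*

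*Proof.* Apply Assumption 2 to the trajectory $(\pi_x(w_k),w_k,\pi_u(w_k))$. Its plant states and inputs stay in a fixed compact subset of $\operatorname{int}\mathcal Z^p$. By (2), the resulting trajectory from $x$ is therefore admissible when $\sigma(x)$ is small enough.

The reference trajectory has $\sigma=\ell=0$, and $\sqrt\sigma$ and $\sqrt\ell$ are Lipschitz in $(x^p,u)$. Hence $\sigma_k+\ell_k\le c\rho^k\|x^p-\pi_x(w)\|^2$ for some $c$. Now apply (2). ∎

Let $\Omega$ be the set of states that lie on an admissible trajectory defined for all $k\in\mathbb Z$ with $\ell_k\equiv0$. It is enough to exclude dead ends on this set.

**Proposition 2.** *Let Assumption 3 hold. Suppose every $x\in\Omega$ starts a trajectory with $(x^p_k,u_k)\in\operatorname{int}\mathcal Z^p$ for all $k\ge0$ and $\sigma_k\to0$. Then Assumption 4 holds.*

*Proof.* Suppose not. Then for every $m\in\mathbb N$ there is a state with $V_{2m}\le1/m$ from which $\mathbb X_\delta$ cannot be reached within $2m$ steps. Index a corresponding minimizer by $k=-m,\dots,m-1$.

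By compactness of $\mathcal Z$, a subsequence of these trajectories converges pointwise to an admissible trajectory on $\mathbb Z$ with zero cost. Their midpoints thus converge to some $\bar x\in\Omega$.

A finite input sequence, of length $k_0$ say, steers $\bar x$ through the interior of the constraints into $\{\sigma<\delta_s\}$. By continuity, it does the same for all states near $\bar x$. For large $m$ in the subsequence, $\mathbb X_\delta$ is then reached in $m+k_0\le2m$ steps, a contradiction. ∎

**Corollary 1.** *Let Assumptions 1–2 hold, and let Assumption 4 hold for the regulator manifold and the cost (3). Let $\mathbb W$ have dimension at most $q$. For any $\overline Y>0$, all large $N$ and all $x_0\in\mathbb X_{\overline Y}$, the closed loop satisfies the constraints, $y_t\to0$, and*
$$
\#\{t:\|y_t\|>\varepsilon\}\le C\varepsilon^{-(n_p+q)}.
$$
*Assumption 4 is automatic in each of the following cases.*

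*(a) Every admissible trajectory on $\mathbb Z$ with $y\equiv0$ lies in the regulator manifold. In this case also $x^p_t-\pi_x(w_t)\to0$.*

*(b) We have $\mathcal Z^p=\mathbb X^p\times\mathbb U$ with $f^p(\mathbb X^p\times\mathbb U\times\mathbb W)\subseteq\mathbb X^p$. Moreover, the distance between two admissible trajectories with the same $u$ and $w$ tends to zero, uniformly over all such pairs.*

*Proof.* The first statement follows from Proposition 1 and Theorem 1, since $\mathbb X_{\mathcal Z}$ has dimension at most $n_p+q$.

In case (a), $\Omega\subseteq\mathcal A$, and the input $\pi_u(w_k)$ verifies the hypothesis of Proposition 2. Since $\ell(x_t,u_t)\to0$, the compactness argument in that proof shows that every limit point of $x_t$ lies in $\Omega$. Hence $\sigma(x_t)\to0$.

In case (b), the input $\pi_u(w_k)$ is admissible from every state in $\mathbb X_{\mathcal Z}$. It leads to $\mathbb X_\delta$ in uniformly bounded time. ∎

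Condition (a) says nothing about stability of the zero dynamics, and condition (b) does not involve the output at all. Neither requires periodicity.

### D. Discussion

**Remark 1.** (Feedback at every step) Within a block, one may solve (5) again at every time from the current state, keeping $F_i$, the weights and the final time fixed. By the principle of optimality, the applied inputs and the last prediction together form a minimizer of (5). All results therefore cover this implementation.

**Remark 2.** (Finite memory) Fix $\varepsilon_0>0$ and perform the update (6) only when $v_i>\varepsilon_0$. Part I of the proof is unchanged, and (11) holds whenever $v_j>\varepsilon_0$. Thus the bound on $n_v(\varepsilon)$ remains true for $\varepsilon\ge\varepsilon_0$. At most $O(\varepsilon_0^{-D})$ pairs $(z_i,v_i)$ are ever stored, and eventually $\ell(x_t,u_t)\le\varepsilon_0^2$. The horizon does not depend on $\varepsilon_0$.

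## III. Stable and unstable zero dynamics

Theorem 1 concerns only the cost. Section III-A introduces a condition under which the state converges too. Section III-B proves this, and Section III-C recovers the guarantees of [1].

### A. Two-sided detectability

If the zero dynamics are unstable, a bounded state is determined by future outputs, as in stable inversion [15]. The following condition therefore uses both past and future costs.

**Assumption 5.** (Two-sided detectability) There are $c_o\ge1$, $\eta\in(0,1)$ and a nonincreasing sequence $0\le\beta_m\le c_o\eta^m$ such that every admissible trajectory of finite length $M$ satisfies
$$
\sigma_k\le c_o\eta^k\sigma_0+c_o\sum_{j=0}^{M-1}\eta^{|k-j|}\ell_j+\beta_{M-k},\qquad 0\le k<M. \tag{14}
$$

This follows from (4b) even if the sign condition on $W$ is dropped. Indefinite storage functions play the same role in the theory of exponential dichotomies [16].

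**Proposition 3.** *Suppose there are $\gamma_o,\epsilon_o>0$, an integer $d\ge0$ and a function $W$ with $|W|\le\gamma_o\sigma$, such that every admissible trajectory of length $d+1$ satisfies*
$$
W(x_1)-W(x_0)\le-\epsilon_o\sigma_0+\ell_0+\dots+\ell_d. \tag{15}
$$
*Then Assumption 5 holds. If $W\ge0$, one can take $\beta_m=0$ for $m>d$.*

*Proof.* Define $\eta$ by $\gamma_o(\eta^{-1}-1)=\epsilon_o/2$, and let $\overline W=\sup_{f(\mathcal Z)}\max\{-W,0\}<\infty$. Fix $k<M'=M-d$ and put $\omega_j=\eta^{|k-j|}$. Multiply (15) at time $j$ by $\omega_j$ and sum over $j<M'$:
$$
\begin{aligned}
\epsilon_o\sum_{j<M'}\omega_j\sigma_j\le{}&(d+1)\eta^{-d}\sum_{j<M}\omega_j\ell_j+\omega_0W(x_0)-\omega_{M'-1}W(x_{M'})\\
&+\sum_{j=1}^{M'-1}(\omega_j-\omega_{j-1})W(x_j).
\end{aligned}
$$
Since $|\omega_j-\omega_{j-1}|\le(\eta^{-1}-1)\omega_j$, the last sum is at most half the left side. Thus
$$
\frac{\epsilon_o}{2}\sigma_k\le(d+1)\eta^{-d}\sum_{j<M}\omega_j\ell_j+\gamma_o\eta^k\sigma_0+\eta^{M-k-d-1}\overline W .
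$$
For $k\ge M'$ we use $\sigma_k\le\bar\sigma$. Hence (14) holds with $\beta_m=\bar\sigma\,\mathbf 1_{m\le d}+2\overline W\eta^{m-d-1}/\epsilon_o$ and $c_o$ large enough. ∎

### B. Theoretical analysis

**Theorem 2.** *Let Assumptions 3 and 5 hold. Then Assumption 4 holds. For any $\overline Y>0$ there is $C_0$ such that, for all large $N$ and all $x_0\in\mathbb X_{\overline Y}$, the conclusions of Theorem 1 hold together with the following.*

*(a) For all $t\ge0$, we have $\sigma(x_t)\le C_0\big(2^{-t/(2N)}\sigma(x_0)+\beta_N\big)$.*

*(b) We have $\sigma(x_t)\to0$. If $\mathcal A$ has dimension at most $q>0$, there is $C$, depending on $N$ but not on $x_0$, such that*
$$
\#\{t:\sigma(x_t)+\ell(x_t,u_t)>\varepsilon^2\}\le C\varepsilon^{-q}\qquad\text{for all }\varepsilon>0. \tag{16}
$$

*(c) If $\beta_m=0$ for all large $m$, then $\mathcal A$ is exponentially stable and*
$$
\sum_{t\ge0}\ell(x_t,u_t)\le V_N(x_0)+C_0\,\sigma(x_0)/N .
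$$

*Proof.* Choose $k\ge1$ with $c_o\eta^k(\bar\sigma+1)\le\delta_s/2$. By (14), a trajectory of length $\nu=2k$ with cost at most $\delta_0=\delta_s/(2c_o)$ has $\sigma_k\le\delta_s$. So Assumption 4 holds, and (10)–(13) are available.

**Part I.** Apply (14) to the minimizer of (5), with $M=3N$ and $k=2N$. The costs with $j<N$ enter (14) with a factor at most $c_o\eta^N$. Those with $j\ge N$ have weight $N$ in (5). Using $v_i^2\le\gamma\sigma(z_i)$, we get
$$
\sigma(z_{i+1})\le\kappa_N\sigma(z_i)+\beta_N,\qquad\kappa_N=c_o(1+\gamma)\max\{\eta^N,1/N\}.
$$
For large $N$ we have $\kappa_N\le1/2$, and hence
$$
\sigma(z_i)\le\kappa_N^i\sigma(x_0)+2\beta_N. \tag{17}
$$
For $t$ in block $i$, (14) gives $\sigma(x_t)\le c_o(1+\gamma)\sigma(z_i)+\beta_N$. This proves (a).

**Part II.** For (b), we show that most states counted in (12) lie in a thin tube around $\mathcal A$. Apply (14) to the closed loop and let $M\to\infty$. Times in blocks $i$ and $j$ differ by at least $|i-j|$. For $t$ in block $i$, therefore,
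$$
\sigma(x_t)\le c_o\bar\sigma\eta^i+c_o\sum_{j\ge0}\eta^{|i-j|}v_j^2 .
$$
Let $\tau=\eta^{1/4}$ and $b_i=\max\{\tau^i,\ \sup_j\tau^{|i-j|}v_j\}$. With $c_1^2=1+c_o\bar\sigma+2c_o/(1-\tau^2)$, we obtain
$$
\sigma(x_t)+\ell(x_t,u_t)\le c_1^2b_i^2\qquad\text{in block }i. \tag{18}
$$

Fix $\varepsilon_0>0$ and put $K=\sup_{\varepsilon\ge\varepsilon_0}\varepsilon^qn_v(\varepsilon)$. This is finite by the proof of Theorem 1. If $b_i>r$, then either $\tau^i>r$, or $v_{i\pm k}>\tau^{-k}r$ for some $k\ge0$ and some choice of sign. For $r\ge\varepsilon_0$ it follows that
$$
\#\{i:b_i>r\}\le\sum_{i\ge0}\Big(\frac{\tau^i}{r}\Big)^q+2\sum_{k\ge0}n_v(\tau^{-k}r)\le\frac{1+2K}{1-\tau^q}\,r^{-q}. \tag{19}
$$

Choose $R\ge1$ with $2^{-q}+2R^{-q}/(1-\tau^q)<1$, and let $\varepsilon_0\le\varepsilon<\bar v$. If $b_i\le R\varepsilon$, then $\|z_i\|_{\mathcal A}\le c_1R\varepsilon$ by (18). This tube is covered by $P(\mathcal A,\varepsilon)$ balls of radius $(c_1R+1)\varepsilon$. By comparing volumes, each ball contains at most $(1+4\sqrt N(c_1R+1))^n$ points with pairwise distances above $\varepsilon/(2\sqrt N)$.

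Hence (12) shows that at most $c_2\varepsilon^{-q}$ indices $i\in I(\varepsilon)$ satisfy $b_i\le R\varepsilon$, with $c_2$ independent of $\varepsilon$, $\varepsilon_0$ and $x_0$. The other indices are counted by (19) with $r=R\varepsilon$. Inserting both bounds in (13) gives
$$
K\le2^{-q}K+\frac{1+2K}{1-\tau^q}R^{-q}+c_2 .
$$
By the choice of $R$, this bounds $K$ independently of $\varepsilon_0$ and $x_0$. Now (18)–(19) give (16). Taking $q=n$ shows that $\sigma(x_t)\to0$.

**Part III.** In case (c), take $N$ so large that $\beta_m=0$ for $m\ge N/2$. Exponential stability follows from (a). By (10) and (17),
$$
\sum_{t\ge0}\ell(x_t,u_t)\le\sum_{i\ge0}v_i^2\le v_0^2+2\gamma\kappa_N\sigma(x_0),
$$
and $\kappa_N=O(1/N)$. It remains to bound $v_0$.

Take a minimizer for $V_N(x_0)$. Its cost is at most $\gamma\sigma(x_0)$ by Lemma 1. Summing (14) along it gives
$$
\sum_{0\le k\le N/2}\sigma_k\le c_3\sigma(x_0),\qquad c_3=\frac{c_o(1+2\gamma)}{1-\eta}.
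$$
As in [1], [3], some $k_0\le N/2$ thus has $\sigma_{k_0}\le2c_3\sigma(x_0)/N$. This is at most $\delta_s$ once $N\ge2c_3\bar\sigma/\delta_s$. Follow the minimizer until time $k_0$ and continue with Assumption 3. Since $F_0=0$, this candidate and (9) yield
$$
v_0^2\le V_N(x_0)+\Big(\frac{c_s}{1-\rho}+1\Big)\sigma_{k_0},
$$
which proves (c). ∎

### C. Discussion

**Corollary 2.** *If (4) holds, then Assumptions 3–5 hold with $\beta\equiv0$, and Theorem 2(c) applies.*

*Proof.* Proposition 3 with $d=0$ gives Assumption 5. By Theorem 2, only Assumption 3 remains.

By (4a) and compactness, every $x$ near $\mathcal A$ has an optimal infinite trajectory, with cost at most $\gamma_s\sigma(x)$. Along it, put $Y_k=W(x_k)+\sum_{j\ge k}\ell_j$. Condition (4b) gives $Y_{k+1}\le Y_k-\epsilon_o\sigma_k$, and so
$$
\epsilon_o\sigma_k\le Y_k\le Y_0\le(\gamma_s+\gamma_o)\sigma(x).
$$
If $\sigma(x)$ is small enough, the trajectory therefore stays where (4a) applies. Its tails are optimal, so $Y_k\le(\gamma_s+\gamma_o)\sigma_k$. Thus $Y_k$ decays geometrically, and it bounds both $\epsilon_o\sigma_k$ and $\ell_k$. ∎

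**Remark 3.** (Relation to [1]) For compact constraints and Lipschitz $\pi_x$, Corollary 2 covers the setting of [1, Thm. 1, Cor. 1]. Applied to the augmented plant and cost used there, it also covers [1, Cor. 2]. For the minimum phase plants of [1, Thm. 2], [1, Prop. 4] provides a function $W$ satisfying (4b) with $\ell$ replaced by $y_t^2+y_{t+d}^2$ for a fixed $d$. Propositions 1 and 3 then show that Theorem 2(c) applies to the pure output cost. In these detectable cases we do not claim shorter horizons than [1], [4].

**Remark 4.** (Summability) Under Assumption 1, the regulator manifold has the same dimension as $\mathbb W$. The exponent in (16) is thus independent of the order of the plant, and $\sum_t\|y_t\|^p<\infty$ for every $p>q$. In particular, the quadratic cost is finite if $q<2$, for example if $\mathbb W$ is a circle traversed at an irrational frequency.

## IV. Limits of finite preview

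A *controller with preview $H$* is a sequence of maps
$$
u_t=\mu_t(x^p_0,\dots,x^p_t,\ w_0,\dots,w_{t+H}).
$$
It may depend on the plant and use unlimited memory and computation, but it has no other access to $s$. The scheme (5)–(6) is such a controller with $H=3N$, if ties are broken using only the problem data. So are the two schemes of [1] that avoid the regulator equations. The bounds below do not apply to controllers that solve those equations.

### A. Dead ends

**Proposition 4.** *There are a plant and two exosystems, each satisfying Assumptions 1–2, with the following property. For every $H$ and every controller with preview $H$, one of the two closed loops, started at a suitable point of its regulator manifold, violates the constraints or fails to achieve $y_t\to0$.*

*Proof.* Let $w=(a,b,r)$, $x^p_{t+1}=u_t\in\mathbb R$ and $y=ru-|r|$. Let $\mathcal Z^p$ be the union of the closed squares of side $1/2$ centred at $(0,1)$, $(0,-1)$, $(1,1)$ and $(-1,-1)$. Define
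$$
s^\pm(a,b,r)=\big(1,\ \min\{2b,1\},\ \pm\max\{2b-1,0\}\big)
$$
on $\mathbb W^\pm=\{0,1\}\times[0,1]\times(\pm[0,1])$. Assumption 1 holds with $\pi_x=\pm a$ and $\pi_u=\pm1$. Assumption 2 holds with $u_k=\bar u_k$.

The state $x^p_0=0$, $w_0=(0,2^{-H-1},0)$ lies on both regulator manifolds. The two exosystems produce the same $w_0,\dots,w_H$, so the controller chooses the same $u_0$. The constraints force every later input to have the sign of $u_0$. Eventually $r_t=\pm1$, and for one of the two signs $|y_t|\ge1$ from then on. ∎

This plant is also incrementally detectable in the sense of [1, Ass. 5], since its next state equals its input. Hence Assumption 4 can be neither omitted from Corollary 1 nor replaced there by detectability of the plant.

### B. Optimality of the exponent

Let $q\ge1$ be an integer, and let $\operatorname{dist}$ be the flat metric on $\mathbb T^q=\mathbb R^q/\mathbb Z^q$. Badly approximable vectors exist [17, Ch. II]. That is, there are $\alpha\in\mathbb R^q$ and $c_\alpha\in(0,1]$ with
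$$
\operatorname{dist}(k\alpha,0)\ge c_\alpha k^{-1/q}\qquad\text{for all integers }k\ge1. \tag{20}
$$
Let $\Phi$ be the set of $1$-Lipschitz functions $\varphi:\mathbb T^q\to[-\frac12,\frac12]$. For $\varphi\in\Phi$ consider
$$
x^p_{t+1}=u_t,\qquad y_t=u_t-2x^p_t-r_t,\qquad\theta_{t+1}=\theta_t+\alpha,\qquad r_t=\varphi(\theta_t), \tag{21}
$$
with $\mathcal Z^p=[-1,1]^2$, $x^p_0=0$ and $\theta_0=0$. The exosystem state is $w=(\theta,r)$, with $\mathbb T^q$ embedded in $\mathbb R^{2q}$ as a product of circles. The set $\mathbb W$ is the graph of $\varphi$ and has dimension $q$. The plant has an unstable zero at $2$.

**Theorem 3.** *Consider the systems (21).*

*(a) For all large $N$, the scheme (5)–(6) with $\ell=y^2$ satisfies the constraints and achieves $\sum_t|y_t|^p<\infty$ for all $\varphi\in\Phi$ and all $p>q$.*

*(b) Let a controller with finite preview satisfy the constraints for all $\varphi\in\Phi$. Then there is $\varphi\in\Phi$ such that $\sum_t|y_t|^p=\infty$ for all $p\in(0,q)$.*

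*Proof.* **Part I.** Assumption 1 holds with
$$
\pi_x(\theta)=-\sum_{k\ge0}2^{-k-1}\varphi(\theta+k\alpha),\qquad\pi_u(\theta)=\pi_x(\theta+\alpha),
$$
and Assumption 2 holds with $u_k=\bar u_k$. The error $e=x^p-\pi_x(\theta)$ obeys
$$
e_{t+1}=2e_t+y_t. \tag{22}
$$
Since $(2e+y)^2\ge2e^2-y^2$, the function $W=-e^2$ satisfies Proposition 3 with $d=0$. The input $\pi_u$ shows that $V_N(x_0)\le1$. All constants are uniform in $\varphi\in\Phi$, so Theorem 2(b) gives (a).

**Part II.** For (b), we choose $\varphi$ at random. For $m\ge1$ and $2^m\le t<2^{m+1}$, set
$$
\varrho_m=\frac{c_\alpha}{2}\,2^{-(m+1)/q},\qquad\psi_t(\theta)=\frac1{4m^2}\max\{0,\ \varrho_m-\operatorname{dist}(\theta,\theta_t)\}.
$$
By (20), the points $\theta_j$ with $j<2^{m+1}$ have pairwise distances at least $2\varrho_m$. Hence $\psi_t(\theta_j)=0$ for $j<t$, and functions $\psi_t$ with the same $m$ are positive on disjoint sets.

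Let $\varphi=\sum_{t\ge2}\xi_t\psi_t$, with independent uniform signs $\xi_t\in\{-1,1\}$. The terms belonging to one $m$ sum to a function with Lipschitz constant at most $1/(2m^2)$ and absolute value at most $1/(8m^2)$. Thus $\varphi\in\Phi$.

Let $H$ be the preview and fix $t\ge2$. The sample $r_j$ depends only on signs with index at most $j$. Therefore $x^p_t=u_{t-1}$ does not depend on $\xi_{t+H}$. On the other hand,
$$
e_t=x^p_t+\sum_{k\ge0}2^{-k-1}\varphi(\theta_{t+k}).
$$
Since $\psi_{t+H}\ge0$, the coefficient of $\xi_{t+H}$ in $e_t$ is at least $a_t=2^{-H-1}\psi_{t+H}(\theta_{t+H})$. Flipping this sign changes $e_t$ by at least $2a_t$, so
$$
\mathbb P(|e_t|\ge a_t)\ge\tfrac12 .
$$

**Part III.** For $0<p<q$ we have $\sum_ta_t^p=\infty$, because $\sum_m2^m(m^{-2}2^{-m/q})^p=\infty$. Suppose that $\sum_t|e_t|^p<\infty$ with probability above $1/2$. Then this sum is bounded by some $L$ on an event $G$ with $\mathbb P(G)>1/2$, and
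$$
L\ge\sum_{t\ge2}a_t^p\,\mathbb P\big(G\cap\{|e_t|\ge a_t\}\big)\ge\big(\mathbb P(G)-\tfrac12\big)\sum_{t\ge2}a_t^p=\infty .
$$
So each event $\{\sum_t|e_t|^p=\infty\}$ has probability at least $1/2$. These events decrease as $p\uparrow q$. Hence some $\varphi$ belongs to all of them.

The constraints keep $e_t$ bounded, so (22) gives $e_t=-\sum_{k\ge0}2^{-k-1}y_{t+k}$. Thus $|e_t|\le2\sup_k2^{-k/2}|y_{t+k}|$, and
$$
\sum_t|e_t|^p\le\frac{2^p}{1-2^{-p/2}}\sum_t|y_t|^p .
$$
This proves (b). ∎

Consequently, for integer $q$ the exponent in (16) cannot be lowered. No controller with finite preview converges exponentially on the whole family (21), and for $q\ge3$ none guarantees a finite quadratic cost. The conclusions of [1, Thm. 1] therefore have to be weakened once (4b) is dropped. By Corollary 2, the example also shows that Assumptions 3–4 are strictly weaker than (4).

## V. Special cases – periodic signals and linear plants

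In this section we use the cost (3) with $\mathcal Z_r\subset\operatorname{int}\mathcal Z^p$. We give two further cases in which Assumption 4 is automatic.

### A. Periodic signals

For a fixed periodic signal, $\mathbb W$ can be taken to be its finite orbit.

**Corollary 3.** *Let $\mathbb W$ be finite and let Assumption 2 hold. Suppose some infinite trajectory has $y_k=0$ and $(x^p_k,u_k)\in\mathcal Z_r$ for all $k\ge0$. For any $\overline Y>0$, all large $N$ and all $x_0\in\mathbb X_{\overline Y}$, the closed loop satisfies the constraints and $y_t\to0$.*

*Proof.* Let $\mathcal A$ be the set of initial states of infinite admissible trajectories with zero cost. It is nonempty by hypothesis, and compact by a diagonal argument. These trajectories remain in $\mathcal A$, with $(x^p_k,u_k)\in\mathcal Z_r$.

Since $\mathbb W$ is finite, any $x$ close enough to $\mathcal A$ has a nearest point in $\mathcal A$ with the same $w$. The proof of Proposition 1, applied to a zero-cost trajectory from that point, gives Assumption 3.

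If $V_m(x^m)\le1/m$ along a sequence $m\to\infty$, every limit point of $x^m$ lies in $\mathcal A$, again by a diagonal argument. Hence $\{V_\nu\le1/\nu\}\subseteq\mathbb X_\delta$ for large $\nu$. This is Assumption 4, and Theorem 1 applies. ∎

Compared with [1, Cor. 2], both detectability and nonresonance are removed. In exchange, the conclusion concerns only the output, and the horizon may depend on the periodic orbit.

### B. Linear plants

Let $f^p=Ax^p+Bu+g_x(w)$ and $h=Cx^p+Du+g_y(w)$, with $g_x,g_y$ continuous. The exosystem may be nonlinear.

**Corollary 4.** *Let Assumption 1 hold, let $(A,B)$ be stabilizable, and let $\mathcal Z^p$ be convex. Then Assumptions 2–4 hold, so Corollary 1 applies. If in addition*
$$
G(\lambda)=\begin{pmatrix}A-\lambda I&B\\ C&D\end{pmatrix}
$$
*has full column rank for all $|\lambda|=1$, then Assumption 5 holds, so Theorem 2(a)–(b) applies.*

*Proof.* **Part I.** Choose $K$ such that $A+BK$ is Schur. This feedback gives Assumption 2, and Proposition 1 gives Assumption 3.

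To verify Proposition 2, take a zero-cost trajectory $(\bar x^p_k,w_k,\bar u_k)$ starting in $\Omega$. For $T\in\mathbb N$ put $\chi_k=\max\{1-k/T,0\}$ and
$$
(x^p_k,u_k)=\chi_k(\bar x^p_k,\bar u_k)+(1-\chi_k)(\pi_x(w_k),\pi_u(w_k))+(d_k,Kd_k),
$$
where $d_0=0$ and
$$
d_{k+1}=(A+BK)d_k+(\chi_k-\chi_{k+1})\big(\bar x^p_{k+1}-\pi_x(w_{k+1})\big).
$$
Substitution shows that this is a trajectory from $\bar x^p_0$. Moreover, $\sup_k\|d_k\|=O(1/T)$ and $d_k\to0$, so $\sigma_k\to0$. The convex hull of $\mathcal Z_r$ is a compact subset of $\operatorname{int}\mathcal Z^p$. For large $T$ the trajectory therefore stays in $\operatorname{int}\mathcal Z^p$, and Assumption 4 follows.

**Part II.** Under the rank condition, $\big(G(1/\lambda)^\top G(\lambda)\big)^{-1}G(1/\lambda)^\top$ is a rational left inverse of $G$ without poles on the unit circle. Its Laurent coefficients decay exponentially in both directions.

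Take an admissible trajectory of length $M$ and put $e_k=x^p_k-\pi_x(w_k)$. Extend the sequence $(e_k,u_k-\pi_u(w_k))$, $0\le k<M$, by zero. Apply $G$ to it, with $\lambda$ acting as the forward shift. The result is $(-e_0,0)$ at $k=-1$, $(0,y_k)$ for $0\le k<M-1$, $(e_M,y_{M-1})$ at $k=M-1$, and zero elsewhere.

Since $e_M$ is uniformly bounded, the left inverse yields
$$
\|e_k\|\le c\Big(\eta^k\|e_0\|+\sum_{j<M}\eta^{|k-j|}\|y_j\|+\eta^{M-k}\Big)
$$
for some $c$ and $\eta\in(0,1)$. The Cauchy–Schwarz inequality and (2) give (14). ∎

The first statement of Corollary 4 allows zeros anywhere, redundant inputs and undetectable modes.

## VI. Conclusion

For a known model with measured state and compact constraints, local exponential stabilizability and the absence of dead ends suffice for exact output regulation by a multi-step MPC with memory and a fixed, sufficiently long horizon. The scheme is exponentially stabilizing for detectable costs. Under two-sided detectability, it attains an exponent that no controller with finite preview can improve in general.

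The analysis assumes globally optimal solutions of (5), and we have neither optimized the horizon nor tested the scheme numerically. Model errors and unreachable references remain open, because they can invalidate the bound (10) on the stored values.
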